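\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Progressive Sparsification of Nonexpansive GNNs:\\ Deep Layers on Unweighted Graphs Need Only $O(n)$ Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral guarantees for sparsified Graph Neural Networks (GNNs) require order $n/\eps^2$ edges in every layer for accuracy $\eps$ on $n$ nodes. Progressive methods instead delete more edges at each layer and never restore them, but have had no better guarantee. We prove one for nonlinear GNNs on undirected graphs whose node-wise maps are shared and $1$-Lipschitz, and whose diffusion spectrum is bounded away from $-1$. Every such graph has a nested sequence of reweighted subgraphs, with $O(n+\eps^{-2}k(\eps^2l))$ edges at layer $l$, that preserves all these networks, at all depths and on all inputs, within $\eps$ times the input norm. Here $k(\tau)$ is the effective dimension of Laplacian smoothing with strength $\tau$. On every connected simple unweighted graph with degree normalization, all layers beyond $\eps^{-8}$ therefore need only $O(n)$ edges, with a constant independent of $\eps$. For sparsifiers that at most double each degree, both the factor $\eps^{-2}$ and the scale $\eps^2l$ in the general bound are optimal in the worst case, even if pruning may depend on the features.
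\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) alternates propagation along edges with a transformation of the features at each node. Propagation costs one message per edge per layer, so a standard way to accelerate a GNN is to replace its graph with a sparse one. Spectral sparsifiers give accuracy $\eps$ with $O(n/\eps^2)$ edges \cite{bss}, which is the best possible size for that notion \cite{st}.

The \textsc{Unifews} method of Liao et al.~\cite{unifews} suggests that deep layers can do with less. It prunes \emph{progressively}: each layer inherits the edges of the preceding one and removes more. The accompanying multi-layer bound, however, is governed by the sparsest layer \cite[Proposition~4.3]{unifews}. It is thus no better than the bound for using that layer's graph throughout. This leaves the question behind the method open: \emph{at a fixed accuracy, how many edges must survive to layer $l$?}

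Over-smoothing alone does not answer it. On a large, slowly mixing graph, a signal can persist beyond any given depth, and a constant relative error in the edge weights then changes its later evolution by a constant. Moreover, sparse propagation creates high-frequency noise. Linear propagation damps this noise, but a nonlinear layer can turn it into a smooth error that persists.

We determine the worst-case answer in terms of the effective dimension $k(\tau)$ of Laplacian smoothing. For the nonexpansive networks of Section~\ref{sec:arch}, it is
\[
 n+\eps^{-2}\,k(\eps^2l)
\]
up to constants, where the lower bound concerns sparsifiers that at most double degrees. On unweighted graphs with degree normalization, $k(\tau)/n$ tends to zero at a universal rate. High accuracy then costs extra edges only in an initial stretch of layers, whose length is independent of the graph.

Our contributions are as follows. (1)~We give a similarity condition that weakens with depth and still controls every nonexpansive GNN (Theorem~\ref{thm:stable}). (2)~We construct nested subgraphs that satisfy it (Theorem~\ref{thm:main}). On connected simple unweighted graphs they reach $O(n)$ edges by layer $\eps^{-8}$ (Corollary~\ref{cor:linear}). (3)~We prove the lower bound with an explicit network that amplifies sparsification noise (Theorem~\ref{thm:lower}).

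\section{Preliminaries and Related Works}

\subsection{GNN Architecture}\label{sec:arch}

\paragraph{Graph Notation.}
Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, positive edge weights, weighted degrees $d_u$, and combinatorial Laplacian $L_G$. Given node masses $\mu_u>0$, put $M=\operatorname{diag}(\mu)$, $\cL=M^{-1}L_G$, and $T=I-\cL$. For vector-valued signals define
\[
 \ip{F}{F'}=\sum_u\mu_uF(u)\cdot F'(u),\qquad
 \cD(F)=\ip{F}{\cL F}=\sum_{uv\in E}w_{uv}|F(u)-F(v)|^2 .
\]
Norms $\|\cdot\|$ and the order $\preceq$ refer to this inner product. We write $R$ for the pseudoinverse of $\cL$. We assume throughout that
\begin{equation}\label{eq:gap}
 \cL\preceq(2-\gamma)I\qquad\text{for a fixed }\gamma\in(0,1].
\end{equation}
Constants $C$ and $O(\cdot)$ depend only on $\gamma$. Averaging with a skip connection corresponds to $\mu_u=2d_u$ and always satisfies \eqref{eq:gap} with $\gamma=1$. Larger masses describe heavier self-loops, or smaller diffusion steps.

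\paragraph{Nonexpansive GNN.}
For a residual parameter $\alpha\in[0,1/2]$, a \emph{nonexpansive network} computes
\begin{equation}\label{eq:net}
 H_0=X,\qquad H_{l+1}=\sigma_l\big((1-\alpha)TH_l+\alpha X\big).
\end{equation}
Each $\sigma_l:\mathbb R^f\to\mathbb R^f$ is an arbitrary $1$-Lipschitz map, applied identically at all nodes. The width $f$ is arbitrary. The main case is $\alpha=0$. In general, the \emph{effective depth} is $\ell_l=\min\{l,1/\alpha\}$.

Take $\mu_u=d_u+1$ and rescale signals by $M^{1/2}$. Then $\|\cdot\|$ becomes the Frobenius norm. Subject to \eqref{eq:gap}, the model includes the propagations of SGC and APPNP \cite{sgc,appnp}. It also includes bias-free ReLU layers of GCN and GCNII \cite{gcn,gcnii} whose feature matrices have operator norm at most one. For $\alpha=0$, other Lipschitz constants reduce to this case by rescaling, and the error bounds are multiplied by their product.

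\paragraph{Progressive Sparsification.}
A \emph{progressive sequence} consists of positively reweighted subgraphs $\hat G_l$ with edge sets $E\supseteq E_0\supseteq E_1\supseteq\cdots$. The masses stay fixed. The sparsified network $\hat H_l$ follows \eqref{eq:net} with $T$ replaced at layer $l$ by $\hat T_l=I-\hL_l$, where $\hL_l=M^{-1}L_{\hat G_l}$. The sequence is \emph{$\eps$-accurate} for a network and an input if
\[
 \|\hat H_l-H_l\|\le\eps\|X\|\qquad\text{for all }l\ge0 .
\]

\subsection{Taxonomy of Sparsification Guarantees}

\paragraph{Layer-Agnostic Sparsification.}
Spectral sparsifiers \cite{ss,bss} have been applied to GNN layers in \cite{fastgat}. Krishnagopal \cite{kri} proves $O(\eps)$ representation error for nonlinear networks, with depth-dependent constants. Unit-circle and singular-value approximation preserve all powers of a linear diffusion \cite{uc,sv}, and the latter is now available at optimal size \cite{anand}. These notions all require order $n/\eps^2$ edges in the worst case. Feature-aware sampling for one propagation step is studied in \cite{sun}.

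\paragraph{Frequency-Selective Sparsification.}
Ridge sparsifiers \cite{ridge} approximate $\cL+\tau I$, which relaxes the low frequencies. We approximate $R+\tau I$, which relaxes the high ones. Babecki et al.~\cite{bst} preserve the lowest eigenpairs exactly, and Fitz-Gibbon et al.~\cite{dyn} also design sparsifiers for dynamics. The closest construction to ours is that of Bravo-Hermsdorff and Gunderson \cite{bg}, who delete or reweight single edges so as to preserve the pseudoinverse in expectation.

\paragraph{Techniques.}
We take the edge update from \cite{bg} and control it with barrier functions in the manner of \cite{bss}. Barrier arguments in which a trace replaces the dimension appear in \cite{cnw}. Our comparison of two networks adapts Kruzhkov's doubling of variables \cite{kru}. The decrease of Dirichlet energy is familiar from work on over-smoothing \cite{cai}.

\section{Graph Smoothing under Progressive Sparsification}

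Laplacian smoothing with strength $\tau$ minimizes $\|F-X\|^2+\tau\cD(F)$. Its solution is $F=(I+\tau\cL)^{-1}X$. We measure both graphs and sparsifiers through this operator.

\begin{definition}[\textbf{Effective Dimension}]
For $\tau\ge0$, let $k(\tau)=\sum_j(1+\tau\lambda_j)^{-1}$, where the sum is over the nonzero eigenvalues of $\cL$.
\end{definition}

\begin{definition}[\textbf{$(\eps,\tau)$-Similarity}]
A graph $\hat G$ is $(\eps,\tau)$-similar to $G$ if $\hL$ and $\cL$ have the same kernel and
\[
 e^{-\eps}(R+\tau I)\preceq\hat R+\tau I\preceq e^{\eps}(R+\tau I).
\]
\end{definition}

For $\tau=0$ this is ordinary spectral similarity. The condition weakens as $\tau$ grows, and errors add under composition. On the range of $\cL$ we have $\tau(R+\tau I)^{-1}=I-(I+\tau\cL)^{-1}$. For $\tau>0$, the condition thus asks for a relative approximation of the part that smoothing removes. Although it concerns a linear operator, it controls nonlinear networks.

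\begin{theorem}[\textbf{Stability under Progressive Sparsification}]\label{thm:stable}
Let $0<\eps\le1$. Suppose that each $\hat G_l$ is both $(\gamma/8,0)$-similar and $(\eps,\eps^2\ell_l)$-similar to $G$, and that $\hat G_{l+1}\ne\hat G_l$ for at most $2/\eps$ indices $l$. Then $\|\hat H_l-H_l\|\le C\eps\|X\|$ for every nonexpansive network, input, and layer.
\end{theorem}

The proof is in Appendix~\ref{app:stable}. It compares $\hat H_l(u)$ with $H_l(v)$ at a random node $v$, drawn from row $u$ of $(I+\tau\hL_l)^{-1}$. A shared $1$-Lipschitz map cannot increase the resulting mean squared distance. Moving from $u$ to $v$ absorbs the high-frequency error, at a cost of order $\tau\cD(H_l)=O(\tau/\ell_l)$. This cost is $O(\eps^2)$ at $\tau=\eps^2\ell_l$.

\section{Algorithm and Theory}

The construction rests on three facts.
\begin{itemize}
\item \textbf{Single-edge updates:} deleting an edge and suitably increasing its weight change $R$ by exactly opposite amounts.
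\item \textbf{Multi-scale bounds:} one round of pruning can respect all the scales that later layers will need.
\item \textbf{Spectral decay:} an unweighted graph has few small eigenvalues.
\end{itemize}

\subsection{One Round of Pruning}

Suppose the current graph has $m$ edges, and fix scales $\theta_0=0,\theta_1,\dots,\theta_J\ge0$. Let $R_x$ be the pseudoinverse after each weight $w_e$ is multiplied by $x_e$. On the range of $\cL$, set
\[
 k_j=k(\theta_j),\quad \eta_j=200\sqrt{k_j/m},\quad W_j=(R+\theta_jI)^{-1/2},\quad Y_j=\eta_j^{-1}W_j(R_x-R)W_j .
\]
For barriers $u_j\ge1$ with $u_j>\|Y_j\|$, put $B_{j\pm}=(u_jI\mp Y_j)^{-1}$ and $S_j=B_{j+}^2+B_{j-}^2-2u_j^{-2}I$. The potential is
\[
 \Phi=\frac1m\sum_e\sqrt{x_e}+\sum_{j=0}^J\frac1{(j+1)^4}\Big(u_j+\frac1{k_j}\tr\big[B_{j+}+B_{j-}-2u_j^{-1}I\big]\Big).
\]
Let $\rho_e$ be the current weight of $e$ times its current effective resistance.

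\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Delete or Boost.} Start with all $x_e=1$ and all $u_j=1$. While more than $m/2$ edges remain:
\begin{enumerate}
\item Raise each $u_j$, if necessary, until $\tr S_j\le k_j$.
\item For each remaining edge with $\rho_e\le1/4$, consider setting $x_e$ to zero and multiplying $x_e$ by $(2-2\rho_e)/(1-2\rho_e)$. Among the updates that keep $\|Y_j\|<u_j$ for all $j$, perform one that minimizes $\Phi$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}[\textbf{Multi-Scale Halving}]\label{lem:half}
There is an absolute constant $C_0$ with the following property. If $m\ge C_0n$ and $k_j\le2^{1-j}n$ for all $j$, then Algorithm~1 stops within $48m$ updates. For every $j$, its output is $\big(1200(j+1)^4\sqrt{k_j/m},\ \theta_j\big)$-similar to its input.
\end{lemma}

The proof is in Appendix~\ref{app:half}.

\subsection{Pruning across Layers}

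Repeating Algorithm~1 produces a nested chain of graphs. Each layer uses a member of the chain that meets the requirement of Theorem~\ref{thm:stable}. Appendix~\ref{app:main} proves the resulting bound.

\begin{theorem}[\textbf{Bound for Progressive Sparsification}]\label{thm:main}
For every graph satisfying \eqref{eq:gap}, every $\alpha\in[0,1/2]$, and every $\eps\in(0,1]$, there is a progressive sequence with
\[
 |E_l|\le C\big(n+\eps^{-2}k(\eps^2\ell_l)\big)\qquad\text{for all }l
\]
that is $\eps$-accurate simultaneously for all nonexpansive networks with parameter $\alpha$ and all inputs. No weighted degree is more than doubled.
\end{theorem}

\begin{corollary}[\textbf{Linear Size at Every Accuracy}]\label{cor:linear}
If $k(\tau)\le Bn\tau^{-a}$ for all $\tau>0$, where $a>0$, then $|E_l|\le C(1+B)n$ whenever $\ell_l\ge\eps^{-2-2/a}$. In particular, $|E_l|=O(n)$ in each of these cases:
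\begin{enumerate}
\item $G$ is connected, simple, and unweighted, $d_u\le\mu_u\le2d_u$, and $\ell_l\ge\eps^{-8}$;
\item such a graph is also regular, and $\ell_l\ge\eps^{-6}$;
\item $G$ is any weighted graph with Kemeny constant $\tr R=O(n)$, and $\ell_l\ge\eps^{-4}$.
\end{enumerate}
\end{corollary}

\paragraph{Training and Weight Pruning.}
The sequence does not depend on the maps $\sigma_l$. The guarantee therefore holds for networks trained on the pruned graphs, and for networks with pruned weights, provided they are nonexpansive. The errors of graph and weight pruning then add by the triangle inequality.

\paragraph{Equilibrium Networks.}
If $\alpha>0$ and all $\sigma_l$ are equal, both recursions converge by contraction. The sparsified limit depends only on the last graph. Hence one subgraph with $O(n+\eps^{-2}k(\eps^2/\alpha))$ edges preserves all these equilibria within $\eps\|X\|$.

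\paragraph{Complexity Analysis.}
For the graphs in case~1 and $\alpha=0$, a depth-$L$ network sends $O(n(L+\eps^{-8}))$ messages in total. A fixed spectral sparsifier gives $O(nL/\eps^2)$. The construction is deterministic and makes $O(|E|)$ single-edge updates, each using dense linear algebra and one-dimensional searches.

\section{Optimality}

A linear diffusion at depth $t$ retains frequencies of order $1/t$, which might suggest $k(t)$ in place of $k(\eps^2t)$. The next theorem rules this out for nonlinear networks. Its network and input are fixed first, so it also applies to pruning rules that inspect the messages.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $0<\eps\le c$ and all integers $t\ge1$. There is a graph with $\gamma=1$, $n=2^{\Theta(\eps^{-2})}$, and $\tr R\le Cn(1+\eps^2t)$, together with a nonexpansive network with $\alpha=0$ and an input, for which every $\eps$-accurate progressive sequence that at most doubles each degree has
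\[
 |E_t|\ge c\,n/\eps^2 .
\]
If $t\le c\eps^{-2}$, the graph is simple and unweighted with $\mu_u=2d_u$.
\end{theorem}

Since $k\le n$, these graphs attain the bound of Theorem~\ref{thm:main}. For $t\ge\eps^{-2}$ they also satisfy $k(\theta\eps^2t)\le\tr R/(\theta\eps^2t)=O(n/\theta)$. The scale $\eps^2t$ therefore cannot be enlarged by a factor $\theta\to\infty$ as $\eps\to0$. They further show that Corollary~\ref{cor:linear} needs a hypothesis on the graph: with arbitrary masses, $\Omega(n/\eps^2)$ edges may have to survive to any prescribed depth.

\begin{corollary}[\textbf{Optimal Depth for a Given Spectral Decay}]\label{cor:lower}
Fix $a\in(0,1]$ and $s\ge1$. For all small $\eps$ there is a graph, with general masses and possibly isolated nodes, that satisfies $k(\tau)\le4n\tau^{-a}$ for all $\tau>0$ and has the following property. For some nonexpansive network and input, every $\eps$-accurate progressive sequence that at most doubles degrees has $|E_t|>sn$ at a layer $t=\Omega_{a,s}(\eps^{-2-2/a})$.
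\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

Progressive pruning provably improves on a fixed sparsifier. For nonexpansive GNNs, the number of edges needed at layer $l$ is bounded through the effective dimension of smoothing at strength $\eps^2l$. On unweighted graphs with degree normalization, it eventually becomes linear in $n$ and independent of the accuracy.

\paragraph{Limitation.}
We do not determine the exact depth for unweighted graphs. It lies between orders $\eps^{-2}$ and $\eps^{-8}$, and Corollary~\ref{cor:lower} shows that the eigenvalue bound we use cannot give a smaller exponent. The savings begin at depth of order $\eps^{-2}$ and the constants are large, so the results do not explain experiments on shallow models. Attention is not covered. The lower bound assumes bounded degree growth, and uses general Lipschitz maps on graphs of size exponential in $\eps^{-2}$.

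\appendix
\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

All diffusion matrices fix constant signals, so the exact and sparsified networks have the same trajectory on the zero input, and it is constant across nodes. Subtracting it and rescaling, we may assume that $\sigma_l(0)=0$ and $\|X\|=1$. Put
\[
 \beta=1-\alpha,\qquad D_l=\cD(H_l),\qquad P_l=\|\cL H_l\|^2 .
\]
For $g\perp\ker\cL$, let $\|g\|_*^2=\ip{g}{Rg}$. Then $|\ip{F}{g}|\le\cD(F)^{1/2}\|g\|_*$ and $\|g\|^2\le2\|g\|_*^2$.

\paragraph{Step 1: Dissipation of the exact network.}
By \eqref{eq:gap}, $T^2\preceq I-\gamma\cL$. The map $\sigma_l$ increases neither $\|\cdot\|$ nor $\cD$. Hence
\begin{align*}
 \|H_{l+1}\|^2&\le\beta\|TH_l\|^2+\alpha\le\beta\|H_l\|^2-\tfrac\gamma2D_l+\alpha,\\
 D_{l+1}&\le\beta\cD(TH_l)+2\alpha\sqrt{P_l}+2\alpha^2\le\beta D_l-\tfrac\gamma4P_l+C\alpha^2 .
\end{align*}
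Let $\Lambda_l=\ell_lD_l+\frac4\gamma\|H_l\|^2$. Since $\ell_{l+1}\le\ell_l+1$ and $\alpha\ell_l\le1$,
\[
 \Lambda_{l+1}\le\beta\Lambda_l-D_l-\tfrac\gamma4\ell_lP_l+C\alpha .
\]
Iterating and using $\alpha\sum_{j<l}\beta^j\le1$ gives, for every $l$,
\begin{equation}\label{eq:diss}
 \ell_lD_l\le C,\qquad\sum_{j<l}\beta^{l-1-j}(D_j+\ell_jP_j+\alpha)\le C .
\end{equation}

\paragraph{Step 2: The coupling.}
Let $\hat G$ be $(\gamma/8,0)$-similar and $(\eps,\tau)$-similar to $G$. Set
\[
 K=(I+\tau\cL)^{-1},\quad\hat K=(I+\tau\hL)^{-1},\quad A=I-K,\quad\hat A=I-\hat K,\quad N=\hat K-K .
\]
The matrix $I+\tau\hL$ is strictly diagonally dominant with nonpositive off-diagonal entries. Thus $\hat K$ has nonnegative entries. It is also self-adjoint and fixes constants. Therefore
\begin{align}
 \Psi_{\hat K}(\hat F,F)&:=\sum_{u,v}\mu_u\hat K(u,v)\,|\hat F(u)-F(v)|^2\notag\\
 &=\|\hat F\|^2+\|F\|^2-2\ip{\hat F}{\hat KF}
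 =\|\hat F-\hat KF\|^2+U_{\hat K}(F),\label{eq:psi}
\end{align}
where $U_{\hat K}(F)=\ip{F}{(I-\hat K^2)F}\ge0$. By its definition, $\Psi_{\hat K}$ does not increase when $\sigma_l$ is applied to both arguments.

Inverting the similarity relation gives $e^{-\eps}A\preceq\hat A\preceq e^\eps A$. So $N=A^{1/2}ZA^{1/2}$ with $\|Z\|\le2\eps$. As $A\preceq I$ and $A\preceq\tau\cL$,
\begin{equation}\label{eq:N}
 \|NF\|\le2\eps\sqrt{\tau\cD(F)},\qquad|\ip{F}{NF}|\le2\eps\tau\cD(F),\qquad\|NF\|_*^2\le4\eps^2\tau\ip{F}{AF}.
\end{equation}

Spectral similarity gives $\frac12\cL\preceq\hL\preceq2\cL$ and $\hL\preceq(2-\gamma/2)I$. Thus $\|\hat TF\|^2\le\|F\|^2-\frac\gamma2\ip{F}{\hL F}$ and $\cD(\hat TF)\le2\ip{F}{\hL F}$. Expanding the square and applying Young's inequality to the cross term yields
\begin{equation}\label{eq:absorb}
 \|\hat TF+g\|^2\le\|F\|^2+C\|g\|_*^2\qquad(g\perp\ker\cL).
\end{equation}

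\paragraph{Step 3: One layer.}
Take $\hat G=\hat G_l$ and $\tau=\eps^2\ell_l$, and omit the subscript $l$. Let $\tau'=\eps^2\ell_{l+1}$, so that $0\le\tau'-\tau\le\eps^2$. Put
\[
 \hat K'=(I+\tau'\hL)^{-1},\qquad F=\beta TH+\alpha X,\qquad\hat F=\beta\hat T\hat H+\alpha X .
\]
We claim that
\begin{equation}\label{eq:step}
 \Psi_{\hat K'}(\hat F,F)\le\beta\,\Psi_{\hat K}(\hat H,H)+C\big(\eps^2D+\tau P+(\tau+\eps^2)\alpha^2\big).
\end{equation}
It suffices to treat $\tau>0$. The case $\tau=0$ follows by continuity, since similarity persists when $\tau$ increases. We will use $\cD(F)\le2D+4\alpha^2$.

For the first term of \eqref{eq:psi}, write
\[
 \hat F-\hat K'F=\beta\hat T(\hat H-\hat KH)+\beta g_1+g_2+g_3,
\]
where
\begin{align*}
 g_1&=(\hat T\hat K-\hat KT)H=\tau^{-1}N(I+\tau\cL)H,\\
 g_2&=\alpha\hat AX,\\
 g_3&=(\hat K-\hat K')F=(\tau'-\tau)\hL\hat K\hat K'F .
\end{align*}
The identity for $g_1$ uses $\tau\hL\hat K=I-\hat K$. All three vectors are orthogonal to $\ker\cL$. From \eqref{eq:N} and $A(I+\tau\cL)=\tau\cL$ we get $\|g_1\|_*^2\le4\eps^2(D+\tau P)$. From $R\preceq2\hat R$ and $\hat A^2\preceq\tau\hL$ we get $\|g_2\|_*^2\le2\tau\alpha^2$. Likewise $\|g_3\|_*^2\le4\eps^4\cD(F)$. By \eqref{eq:absorb}, $\|\hat F-\hat K'F\|^2$ is at most $\beta\|\hat H-\hat KH\|^2$ plus an error of the form in \eqref{eq:step}.

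For the second term of \eqref{eq:psi}, first note that $\hat K^2-\hat K'^2\preceq2\eps^2\hL$. Hence $U_{\hat K'}(F)\le U_{\hat K}(F)+4\eps^2\cD(F)$. Next,
\[
 U_{\hat K}(F)=\beta^2U_{\hat K}(TH)+2\alpha\beta\ip{X}{(I-\hat K^2)TH}+\alpha^2U_{\hat K}(X).
\]
Here $U_{\hat K}(X)\le2\tau\ip{X}{\hL X}\le4\tau$. By \eqref{eq:N},
\[
 \|(I-\hat K^2)TH\|\le2\|ATH\|+2\|NTH\|\le2\tau\sqrt P+4\eps\sqrt{\tau D},
\]
so the middle term is at most $C(\eps^2D+\tau P+\tau\alpha^2)$. Finally, $K$ commutes with $T$, which gives $U_K(TH)\le U_K(H)$. Since $\hat K^2-K^2=\hat KN+NK$,
\[
 U_{\hat K}(TH)-U_{\hat K}(H)\le\ip{\cL H}{(\hat KN+NK)(H+TH)}\le8\eps\sqrt{\tau DP}\le4(\eps^2D+\tau P).
\]
Together these estimates prove \eqref{eq:step}.

\paragraph{Step 4: Changing the graph and summing.}
Let $\Psi_l$ be \eqref{eq:psi} evaluated at $(\hat H_l,H_l)$ with the kernel $(I+\eps^2\ell_l\hL_l)^{-1}$. Fix a depth $L$ and put $\Delta=\max_{l\le L}\|\hat H_l-H_l\|$.

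After $\sigma_l$ is applied, \eqref{eq:step} bounds $\Psi_{\hat K'}(\hat H_{l+1},H_{l+1})$. This equals $\Psi_{l+1}$ unless the graph changes. If it does, both the old and the new graph are $(\eps,\tau')$-similar to $G$. Let $N'$ and $N''$ be their respective matrices $N$ at scale $\tau'$. By \eqref{eq:psi}, \eqref{eq:N}, and $\tau'D_{l+1}\le C\eps^2$, the change adds
\[
 2\ip{\hat H_{l+1}}{(N'-N'')H_{l+1}}\le8\eps\Delta\sqrt{\tau'D_{l+1}}+8\eps\tau'D_{l+1}\le C(\eps^2\Delta+\eps^3).
\]
This happens at most $2/\eps$ times. The error in \eqref{eq:step} is at most $C\eps^2(D_l+\ell_lP_l+\alpha)$, and $\Psi_0=0$. So \eqref{eq:diss} gives $\Psi_l\le C(\eps^2+\eps\Delta)$ for $l\le L$. At each layer,
\[
 \|\hat H_l-H_l\|\le\|\hat H_l-\hat KH_l\|+\|\hat AH_l\|\le\sqrt{\Psi_l}+\sqrt{2\eps^2\ell_lD_l}.
\]
Thus $\Delta^2\le C(\eps^2+\eps\Delta)$, and $\Delta\le C\eps$ uniformly in $L$.\qed

\subsection{Proof of Lemma~\ref{lem:half}}\label{app:half}

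In orthonormal coordinates on its range, write $\cL=\sum_ev_ev_e^\top$, with one term for each edge. Then $R_x=(\sum_ex_ev_ev_e^\top)^{-1}$ and $\rho_e=x_ev_e^\top R_xv_e$, so $\sum_e\rho_e\le n$.

By convexity of $y^{-1}$ and $y^{-2}$, the traces in $\Phi$ are nonnegative and $S_j\succeq0$. Initially $\Phi<3$. While $\Phi\le3$ we have $\|Y_j\|\le3(j+1)^4$, that is,
\[
 \pm(R_x-R)\preceq600(j+1)^4\sqrt{k_j/m}\;(R+\theta_jI).
\]
For $C_0$ large, the hypothesis on $k_j$ makes every coefficient at most $1/2$. This gives the claimed similarities, and also $R_x\preceq\frac32R$. It remains to show that each iteration lowers $\Phi$ by at least $1/(16m)$.

The derivative of the $j$-th bracket of $\Phi$ in $u_j$ is $1-\tr S_j/k_j$, and $\tr S_j\to0$ as $u_j\to\infty$. So the first step of the algorithm is well defined and does not increase $\Phi$. After it, put
\[
 a_{je}=\sqrt{x_e}\,W_jR_xv_e,\qquad h_{je}=a_{je}^\top(S_j+3I)a_{je},\qquad g_e=\sum_j\frac{h_{je}}{(j+1)^2k_j}.
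\]
We have $\sum_ea_{je}a_{je}^\top=W_jR_xW_j\preceq\frac32(I+\theta_j\cL)^{-1}$. Hence $\sum_eh_{je}\le\frac32\tr S_j+\frac92k_j\le6k_j$, and $\sum_eg_e\le12$. More than $m/2$ edges remain, so one of them satisfies
\[
 g_e+\rho_e/n\le26/m .
\]
Fix this edge. For $C_0$ large, $\rho_e\le1/4$. By the Sherman--Morrison formula, its two updates replace $Y_j$ with
\[
 Y_j\pm\xi_ja_{je}a_{je}^\top,\qquad\xi_j=\frac1{(1-\rho_e)\eta_j}\le\frac4{3\eta_j}.
\]

Write $a=a_{je}$. Since $u_j\ge1$ and $B_{j\pm}\preceq(I+B_{j\pm}^2)/2$, both $a^\top B_{j\pm}a$ and $a^\top(B_{j+}^2+B_{j-}^2)a$ are at most $h_{je}$. Moreover, $\xi_jh_{je}\le(j+1)^2\sqrt{k_j/m}\le1/2$. Both updates therefore stay within all barriers. A second use of Sherman--Morrison shows that, for $B=B_{j\pm}$, the average change of $\tr B$ over the two updates is
\[
 \frac{\xi_j^2(a^\top B^2a)(a^\top Ba)}{1-\xi_j^2(a^\top Ba)^2}\le\frac43\,\xi_j^2h_{je}\,a^\top B^2a .
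\]
The barrier part of $\Phi$ thus increases on average by at most
\[
 \sum_j\frac{3h_{je}^2}{(j+1)^4k_j\eta_j^2}\le\frac{3m\,g_e^2}{200^2}\le\frac1{16m}.
\]
The updates multiply $x_e$ by $0$ and by a number in $[2,3]$. Every remaining edge therefore has $x_e\ge1$, and the first sum in $\Phi$ decreases on average by at least $(1-\sqrt3/2)/m\ge1/(8m)$. One of the two updates lowers $\Phi$ by at least $1/(16m)$. As $\Phi\ge0$, there are at most $48m$ updates.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=\lceil\log_2\eps^{-2}\rceil\le2/\eps$, and let $b\ge C_0$ be a large constant depending on $\gamma$. For all integers $i\le J$, put $m_i=b\,2^{J-i}n$. For $0\le p\le J$, let $\tau_p$ be the least $\tau\ge0$ with $k(\tau)\le2^{-p}n$. In particular, $\tau_0=0$.

Starting from $G$, repeat Algorithm~1 until at most $m_J=bn$ edges remain. A round has \emph{index} $i$ if its input has $m\in(m_{i+1},m_i]$ edges. The indices strictly increase. A round of index $i$ uses the scales $\theta_0=0$ and $\theta_j=\tau_{i^++j}$ for $1\le j\le J-i^+$, where $i^+=\max\{i,0\}$.

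At scale zero, this round has error $O(\sqrt{n/m_{i+1}})$. These errors sum to $O(b^{-1/2})$. By induction, for large $b$ every graph in the chain is $(\gamma/8,0)$-similar to $G$. Its degrees and its effective dimensions are then at most twice those of $G$. This verifies the hypothesis of Lemma~\ref{lem:half} in the next round.

For $0\le p\le J$, let $G_p$ be the first graph in the chain with at most $m_p$ edges. It is produced by rounds of index less than $p$. Those with $i<0$ have total error $O(\eps b^{-1/2})$ at scale zero, and hence at scale $\tau_p$. A round with $0\le i<p$ treats $\tau_p$ as its scale number $j=p-i$. Its error there is
\[
 O\Big((j+1)^4\sqrt{2^{-p}n/m_{i+1}}\Big)=O\big((j+1)^42^{-j/2}\eps\,b^{-1/2}\big).
\]
This is summable in $j$. So for large $b$, the graph $G_p$ is $(\eps,\tau_p)$-similar to $G$.

At layer $l$, use $G_p$ for the largest $p\le J$ with $\tau_p\le\eps^2\ell_l$. This sequence is progressive and changes at most $J$ times. It is $C\eps$-accurate by Theorem~\ref{thm:stable}. If $p=J$, then $|E_l|\le bn$. Otherwise $k(\eps^2\ell_l)>2^{-p-1}n$, and
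\[
 |E_l|\le m_p\le4b\,\eps^{-2}k(\eps^2\ell_l).
\]
Finally, replace $\eps$ by $\eps/C$ and use $k(\tau/C^2)\le C^2k(\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The first statement follows by substitution. Lyons and Oveis Gharan \cite[Theorems 1.1 and 1.3]{log} prove the following for a connected simple unweighted graph with $\mu_u=2d_u$. The $j$-th smallest nonzero eigenvalue of $\cL$ is at least $(j/(20n))^3$, and it is at least $j^2/(200n^2)$ if the graph is regular. Decreasing the masses only increases these eigenvalues. Thus
\[
 k(\tau)\le\int_0^\infty\frac{dy}{1+\tau(y/(20n))^3}\le25\,n\tau^{-1/3},
\]
and similarly $k(\tau)\le25\,n\tau^{-1/2}$ for regular graphs. The third case follows from $k(\tau)\le\tr R/\tau$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
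Let $c_0>0$ be a small absolute constant. Put $d=\lfloor c_0/(2\eps^2)\rfloor$, which is at least $1000$ for small $\eps$, and $q=\lceil t/d\rceil$. As the edge sets are nested, we may replace $t$ by $qd$. Write $\lambda=1/t$.

\medskip\noindent\textbf{The graph.}
Take the hypercube $\{\pm1\}^d$ with unit weights and $\mu_u=2t$. When $q=1$, this is $\mu_u=2d_u$. Let $u^i$ denote $u$ with coordinate $i$ flipped. The eigenvalues of $\cL$ are $j\lambda$, with multiplicity $\binom dj$. So $\gamma=1$ is valid, and
\[
 \tr R=t\sum_{j\ge1}\binom dj\frac1j\le2t\sum_{j\ge0}\binom dj\frac1{j+1}\le4qn .
\]
Each coordinate function $\chi_i(u)=u_i$ has eigenvalue $\lambda$.

\medskip\noindent\textbf{The network.}
Features are triples $(x',x,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and $X(u)=(u,u,0)$. Outside the range $t\le l<2t$, let $\sigma_l$ be the identity. Within it, put $r_l=(1-\lambda)^{2l-t+1}$. The map $\sigma_l$ leaves $x'$ unchanged, clips $(x,z)$ to $[-r_l,r_l]^d\times[0,1]$, and then applies
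\[
 (x,z)\longmapsto(1-\lambda)\Big(\big(1+\tfrac\lambda2z\big)x,\ \ z+\tfrac\lambda4\big(dr_l^2-|x|^2\big)\Big).
\]
The Jacobian, divided by $1-\lambda$, is the sum of the identity, a skew-symmetric matrix of norm $\lambda|x|/2$, and a diagonal matrix of norm at most $\lambda/2$. Since $\lambda d\le1$, its norm is at most $\sqrt{1+\lambda^2d/4}+\lambda/2\le1+\lambda$. The box is convex, so $\sigma_l$ is $1$-Lipschitz.

By induction, the exact network feeds $x=r_lu$ and $z=0$ to $\sigma_l$, and obtains $x=(1-\lambda)r_lu$ and $z=0$. Throughout, $(1-\lambda)r_l\ge(1-\lambda)^{3t}\ge1/25$.

Consider an $\eps$-accurate progressive sequence that at most doubles degrees. Accuracy implies
\begin{equation}\label{eq:acc}
 \avg_u|\hat H_l(u)-H_l(u)|^2\le2d\eps^2\le c_0\qquad\text{for all }l .
\end{equation}
Each $\hat T_l$ is symmetric and stochastic, with off-diagonal row sums $\nu_l(u)\le1/q$. Suppose for a contradiction that $|E_t|\le nd/1000$. Let $S(u)$ be the set of directions retained at $u$ in $E_t$, so that $\avg_u|S(u)|\le d/500$.

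\medskip\noindent\textbf{Step 1: The retained edges carry substantial weight.}
The block $x'$ evolves linearly and its entries stay in $[-1,1]$. Let $\kappa_l=\avg_{u,i}u_i\hat x'_{l,i}(u)$. Since $(\hL_l\chi_i)(u)=2\hat T_l(u,u^i)u_i$, symmetry gives $\kappa_l-\kappa_{l+1}\le\frac2d\avg_u\nu_l(u)$. By \eqref{eq:acc}, $|\kappa_l-(1-\lambda)^l|\le0.01$. Also $(1-\lambda)^t-(1-\lambda)^{2t}\ge0.23$. Hence
\begin{equation}\label{eq:weight}
 \sum_{l=t}^{2t-1}\avg_u\nu_l(u)\ge d/10 .
\end{equation}

\medskip\noindent\textbf{Step 2: Many nodes leave the corners of the box.}
Let $x_l(u)$ be the clipped $x$-block inside $\sigma_l$ in the sparsified network. Define
\[
 \delta_{l,i}(u)=1-u_ix_{l,i}(u)/r_l\in[0,2].
\]
Call $u$ \emph{marked} at layer $l$ if $\sum_i\delta_{l,i}(u)\ge0.01$, and let $p_l$ be the fraction of marked nodes.

For $t<j<2t$, the vector $x_j/r_j$ arises from $x_{j-1}/r_{j-1}$ in three operations. Each node multiplies by $(1+\lambda z/2)/(1-\lambda)\in[1,1+3\lambda]$, then $\hat T_j$ is applied, and then the result is clipped. Keeping only the contributions of $u$ and $u^i$ gives
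\[
 \delta_{j,i}(u)\ge(1-1/q)\,\delta_{j-1,i}(u)+\hat T_j(u,u^i)\big(2-\delta_{j-1,i}(u^i)\big)-3\lambda .
\]
Clipping preserves this inequality because its right side is at most $2$.

Fix $l\in[t+q,2t)$ and the window $l-q<j\le l$. Let $w_l(u)=\sum_j\nu_j(u)\le1$ be the total off-diagonal weight at $u$ in the window. Let $b_l(u)$ be the part of it placed on neighbors that are marked at layer $j-1$. An unmarked neighbor has $2-\delta_{j-1,i}\ge1$, and $(1-1/q)^{l-j}\ge1/3$ in the window. By nestedness, all the weight lies in directions from $S(u)$. Summing the recursion over $S(u)$ and unrolling it, we get
\[
 \sum_i\delta_{l,i}(u)\ge\tfrac13\big(w_l(u)-b_l(u)\big)-3|S(u)|/d .
\]
Therefore
\[
 w_l(u)\le\mathbf 1[u\text{ is marked at }l]+b_l(u)+9|S(u)|/d+0.03 .
\]
Average over $u$ and sum over $l$. By symmetry, $\avg_ub_l(u)\le\frac1q\sum_jp_{j-1}$. All but at most $2q$ of the layers in \eqref{eq:weight} lie in $q$ windows, and each layer contributes at most $1/q$ to that sum. Thus
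\[
 0.098\,t\le q(d/10-2)\le2\sum_{l=t}^{2t-1}p_l+0.048\,t,
\]
which gives $\sum_lp_l\ge t/40$.

\medskip\noindent\textbf{Step 3: The last coordinate accumulates the deviation.}
If $\delta_{l,i}(u)>1$ for some $i$, then $\hat H_{l+1}(u)$ has a coordinate of the wrong sign, with error at least $1/25$. By \eqref{eq:acc}, this holds for at most a fraction $625c_0\le1/80$ of the nodes. Let $p'_l$ be the fraction of nodes that are marked and have all $\delta_{l,i}\le1$. Then $\sum_lp'_l\ge t/80$. At each such node,
\[
 \tfrac14\big(dr_l^2-|x_l(u)|^2\big)=\tfrac14r_l^2\sum_i\delta_{l,i}(u)\big(2-\delta_{l,i}(u)\big)\ge c_1:=4\cdot10^{-6},
\]
and at all other nodes the left side is nonnegative.

Let $\hat z_l\ge0$ be the last coordinate of $\hat H_l$, and put $\zeta_l=\avg_u\min\{\hat z_l(u),1\}$. The matrix $\hat T_l$ is doubly stochastic. By concavity, the clipped value $\min\{\hat T_l\hat z_l,1\}$ has average at least $\zeta_l$. Since $(1-\lambda)(1+c_1\lambda)\le1$, it follows that
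\[
 \zeta_{l+1}\ge(1-\lambda)(\zeta_l+c_1\lambda p'_l).
\]
Hence $\zeta_{2t}\ge(1-\lambda)^tc_1/80\ge c_1/240$. The exact last coordinate is zero, so this contradicts \eqref{eq:acc} once $c_0<(c_1/240)^2$. We conclude that $|E_t|>nd/1000$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Use the same instance with $q=\lfloor(d/(2000s))^{1/a}\rfloor$ and $t=qd=\Omega_{a,s}(\eps^{-2-2/a})$. Add isolated nodes with zero input until there are $n=\lceil2^dq^a\rceil$ nodes. This changes neither $k$, nor $\|X\|$, nor the error. Now
\[
 k(\tau)\le2^d\min\{1,4q/\tau\}\le4n\tau^{-a},
\]
while the preceding proof gives $|E_t|>2^dd/1000\ge sn$.
\end{proof}

\end{document}
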